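\documentclass{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\cl}[1]{\langle #1 \rangle}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{Sharing without payments: Stable partial pooling among\\
any number of M/M/N/N providers with a common service rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Providers that operate loss systems can reduce blocking by sharing
servers. If no money changes hands, the arrangement has to be held
together by service quality alone. Two providers are known to have a
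partial pooling arrangement that benefits both. With three or more, a
group may leave and pool on its own, and we show that the direct
extensions of the known mechanisms can then have no stable
configuration.

We prove that a stable arrangement exists for any number of providers,
any loads and any server endowments, when arrivals are Poisson and
holding times are exponential with a common mean. It is a trunk
reservation policy with one randomized threshold per provider, and the
thresholds solve an explicit system of equations. It is Pareto-efficient
among all non-anticipating admission policies, and no proper coalition
can even match the blocking probabilities of its members, whichever such
policy it adopts. In particular, the core of the game without
transferable utility is non-empty. The key result is a lower bound,
linear in the offered loads, on the number of servers with which a part
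of the traffic can obtain the service that it receives in the pool. For
a common non-exponential holding time distribution, the same thresholds
are stable against occupancy-based and product-form policies.
Provider-dependent holding times are not covered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Cellular operators, hospitals and emergency services keep costly servers
idle for part of the time so that few requests are turned away.
Independent providers can reduce this waste by serving one another's
requests \cite{SW81}. Merging their systems outright may, however, hurt
the provider that had the better service to begin with. One remedy is to
compensate that provider in money. Another is to limit the sharing so
that no compensation is needed.

The first remedy has been studied through cooperative games with
transferable utility. The question there is whether the cost of the
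pooled system can be split so that no group wishes to leave, that is,
whether the \emph{core} is non-empty. Positive answers for completely
pooled systems are given in \cite{AH10} for single server queues and in
\cite{ORW11,KSH14,KSH15} for Erlang systems. In \cite{SSJH20}, the core
is shown to be non-empty for a spare parts pool that is rationed
optimally among providers with different downtime costs. All these
allocations are implemented by payments.

The second remedy was proposed by Nandigam, Jog, Manjunath, Nair and
Prabhu \cite{NJMNP18}, whose paper is the starting point for this one.
They consider two Erlang-B providers and two ways of limiting overflow,
the bounded overflow model and the probabilistic model. In each model,
some configuration lowers both blocking probabilities, and they describe
the Pareto frontier. Later work treats two providers with redundant
service \cite{MMNP19} and two providers that pay for borrowed servers
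\cite{RNV20}. For many participants, a non-empty core without transfers
is known in an exchange model with no blocking \cite{GIT15}. We know of
no such result for loss systems.

With more than two providers, it is not enough that each does better
than it would alone. Take three providers with one server each and loads
of $0.01$, $1$ and $1$ Erlangs. Alone, their blocking probabilities are
$0.99\%$, $50\%$ and $50\%$. Complete pooling gives each of them
$21.2\%$, which the first rejects. The other two can reach $40\%$ by
pooling with each other. If overflow is limited provider by provider, as
in \cite{NJMNP18}, then limits tight enough to protect the first
provider leave the other two above $40\%$. Every configuration is
therefore abandoned by someone. Yet a stable arrangement exists, with
blocking probabilities of $0.43\%$, $39.97\%$ and $39.97\%$.

Our main result, Theorem~\ref{thm:core}, is that this is always so when
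arrivals are Poisson and holding times are exponential with a common
mean. For any number of providers, there is a Pareto-efficient trunk
reservation policy whose blocking probabilities no proper coalition can
match with its own servers. The coalition may use any non-anticipating
admission policy, and it may even defect with only a proportionate part
of its servers and traffic. The proof converts each provider's grade of
service into a number of servers. We show that these \emph{charges} add
up to the size of the pool, and that every group needs at least the sum
of its charges. We then choose thresholds at which each provider is
charged exactly the servers that it brought.

Section~\ref{sec:model} sets up the model and two preliminary lemmas.
Section~\ref{sec:pareto} describes the Pareto frontier over all
admission policies; this part is known in substance
\cite{Miller69,FF07}. Section~\ref{sec:economics} contains the main
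theorem, the charges, and consequences for non-exponential holding times
and for dimensioning. Section~\ref{sec:discuss} interprets the charges
and lists what remains open. The two longer proofs are in the
appendices.

\section{Model and Preliminaries}
\label{sec:model}

There are $n \geq 2$ providers $P_1,\dots,P_n$. Provider $P_i$ owns
$N_i \geq 1$ servers, and its calls arrive as a Poisson process of rate
$a_i > 0$. Holding times are exponential with mean~$1$, except in
Corollary~\ref{cor:general}. The arrival processes and holding times are
independent. We put $N = \sum_i N_i$ and $a = (a_1,\dots,a_n)$. Alone,
$P_i$ has the Erlang-B blocking probability $E(N_i,a_i)$.

\subsection{Admission policies}

For $a' \in [0,\infty)^n$ and an integer $m \geq 0$, the \emph{system
$(a',m)$} consists of $m$ servers that are offered calls of $P_i$ at
rate $a'_i$. The grand coalition operates $(a,N)$. A coalition $S$
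operates $(a^S,N_S)$, where $a^S_i = a_i \ind_{\{i \in S\}}$ and
$N_S = \sum_{i \in S} N_i$.

A \emph{policy} admits or blocks each call on arrival. It can admit a
call only if a server is free, and an admitted call keeps a server until
it ends. Decisions may depend on the whole past and on independent
randomization, but not on future arrivals or remaining holding times. If
$L_i(t)$ counts the calls of $P_i$ blocked by time $t$, the blocking
probability is
\[
  B_i = \limsup_{t \to \infty} \frac{\E[L_i(t)]}{a'_i t}.
\]
A policy \emph{meets} the vector $b$ if $B_i \leq b_i$ for every $i$
with $a'_i > 0$. Inequalities between vectors are componentwise.

\subsection{Trunk reservation}

Write $\cl{x} = \min(1,\max(0,x))$. Under \emph{trunk reservation} with
thresholds $\tau \in [0,m]^n$, a call of $P_i$ that finds $k$ busy
servers is admitted with probability $\cl{\tau_i - k}$. The number of
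busy servers, or \emph{occupancy}, is then a birth-death chain with
birth rates $\lambda_k = \sum_i a'_i \cl{\tau_i - k}$ and death
rates~$k$. Its stationary law is
$\pi_k \propto \lambda_0 \cdots \lambda_{k-1}/k!$, and
\begin{equation}
  \label{eq:block}
  B_i(\tau) = 1 - \sum_{k} \pi_k \cl{\tau_i - k}.
\end{equation}
This is continuous in $\tau$. Complete pooling is the case
$\tau = (m,\dots,m)$.

Let $Q_k = \sum_{l \geq k} \pi_l$ denote the tail probabilities. If
$k \leq \tau_i$, no call of $P_i$ is blocked below level $k$. If
$k \geq \tau_i$, all are blocked from level $k$ upwards. Hence
\begin{equation}
  \label{eq:sign}
  Q_k \geq B_i(\tau) \ \text{ for } k \leq \tau_i, \qquad
  Q_k \leq B_i(\tau) \ \text{ for } k \geq \tau_i,
\end{equation}
and
\begin{equation}
  \label{eq:admitted}
  \sum_{l \geq k} \pi_l \cl{\tau_i - l} = (Q_k - B_i(\tau))^+ .
\end{equation}
These relations hold for any probability vector $\pi$, stationary or
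not, if $B_i(\tau)$ is read as the right side of \eqref{eq:block}.

\subsection{Monotonicity and flow balance}

The first lemma is the usual likelihood ratio comparison.

\begin{lemma}
  \label{lem:mono}
  Let $\pi$ be the stationary law of a chain on $\{0,\dots,m\}$ with
  birth rates $\lambda_k \geq 0$ and death rates $k$. Let $r$ be a
  probability vector with $\lambda_k r_k \leq (k+1) r_{k+1}$ for
  $0 \leq k < m$. Then $\sum_{l \geq k} \pi_l \leq \sum_{l \geq k} r_l$
  for all $k$. If $r$ is positive and one of the assumed inequalities is
  strict, the conclusion is strict for $1 \leq k \leq m$.
\end{lemma}

\begin{proof}
  The support of $\pi$ is an initial segment. On it, $r_k/\pi_k$ is
  nondecreasing, since $\lambda_k \pi_k = (k+1)\pi_{k+1}$. So
  $\pi_k - r_k$ is positive on a (possibly empty) initial segment and
  nonpositive afterwards, which orders the tails. Under the extra
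  hypotheses, $\pi_k/r_k$ is nonincreasing and not constant. Its
  $r$-weighted average over $\{k,\dots,m\}$, for $k \geq 1$, is then
  strictly below its overall average, which is~$1$.
\end{proof}

In particular, lowering birth rates makes the occupancy stochastically
smaller. By \eqref{eq:block}, this does not raise the blocking
probability of a provider whose threshold is unchanged.

For a sequence $Q_0,\dots,Q_m$, extended by zeros, define
\[
  T_k(Q) = (k+1) Q_{k+1} + \sum_{l \geq k+2} Q_l .
\]
If $Q$ is the tail sequence of a random variable $K$, then
$T_k(Q) = \E[K \ind_{\{K > k\}}]$. This is the rate of departures from
levels above $k$. The next lemma compares it with the rate of
admissions.

\begin{lemma}
  \label{lem:flow}
  Suppose that a policy for $(a',m)$ meets $b$, and let
  $W(v) = \sum_i a'_i (v - b_i)^+$. Then some probability law on
  $\{0,\dots,m\}$ has tail probabilities $Q_k$ with
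  \begin{equation}
    \label{eq:flow}
    W(Q_k) \leq T_k(Q), \qquad 0 \leq k \leq m.
  \end{equation}
  For trunk reservation, the stationary law has this property, with
  equality if $b = B(\tau)$.
\end{lemma}

\begin{proof}
  Choose times $t \to \infty$ along which the law of the occupancy,
  averaged over $[0,t]$, converges. Let $Q$ be the tail sequence of the
  limit. Along these times, the expected number of calls of $P_i$ that
  find at least $k$ busy servers is $a'_i Q_k t + o(t)$. The expected
  number blocked is at most $a'_i b_i t + o(t)$. So the expected number
  of admissions at levels $k$ and above, over all providers, is at least
  $W(Q_k) t - o(t)$. The number of these admissions differs by at most
  $m$ from the number of departures from levels above $k$, whose
  expectation is $T_k(Q) t + o(t)$. This gives \eqref{eq:flow}. For
  trunk reservation, $Q$ is the stationary tail sequence, and equality
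  for $b = B(\tau)$ follows from \eqref{eq:admitted}.
\end{proof}

\section{Efficient Sharing Configurations}
\label{sec:pareto}

A policy for $(a,N)$ with blocking vector $b$ is \emph{Pareto-efficient}
if no policy for $(a,N)$ has a blocking vector $b' \leq b$ with
$b' \neq b$. The following theorem says that nothing is lost by using
trunk reservation, and that it is efficient as soon as one provider has
access to every server.

\begin{theorem}
  \label{thm:pareto}
  \leavevmode
  \begin{enumerate}
  \item Let $b \in [0,1)^n$ and $a' \neq 0$. If some policy for $(a',m)$
    meets $b$, then so does a trunk reservation policy with
    $\max_i \tau_i = m$.
  \item In $(a,N)$, every trunk reservation policy with
    $\max_i \tau_i = N$ is Pareto-efficient.
  \end{enumerate}
\end{theorem}

The optimality of trunk reservation is due to Miller \cite{Miller69} for
linear rewards, and to Fan-Orzechowski and Feinberg \cite{FF07} under
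several constraints. We give a direct proof of the form that we need in
Appendix~\ref{app:pareto}.

Since a random choice between two policies is again a policy, the set of
vectors that can be met is convex. Statement~1 shows that such time
sharing is never needed. In this setting, therefore, the non-convexity
that complicates bargaining in \cite{NJMNP18} does not arise.

\section{Economics of Sharing among Many Providers}
\label{sec:economics}

We now ask which efficient configurations survive when groups of
providers are free to leave.

\subsection{Stable configurations}

\begin{definition}
  A policy for $(a,N)$ with blocking vector $b$ is \emph{strictly
  stable} if it is Pareto-efficient and, for every non-empty proper
  subset $S$ of the providers, no policy for $(a^S,N_S)$ meets $b$.
\end{definition}

The core of a game without transferable utility only requires that no
coalition can make all its members strictly better off \cite{Scarf67}.
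Strict stability asks for more: any proper coalition that leaves makes
one of its members strictly worse off. Taking $S = \{i\}$ gives
$b_i < E(N_i,a_i)$, which is the QoS-stability of \cite{NJMNP18}.

We first confirm that a different mechanism is needed. Let $X_i$ be the
number of active calls of $P_i$. An \emph{own-count rule} admits a call
of $P_i$, when a server is free, with a probability that depends only on
$i$ and $X_i$, and that equals $1$ if $X_i < N_i$. For $n = 2$, these
rules include both models of \cite{NJMNP18}.

\begin{proposition}
  \label{prop:fail}
  Let $N_1 = N_2 = N_3 = 1$ and $a = (0.01,1,1)$. Under every own-count
  rule, either $P_1$ strictly prefers to operate alone, or $P_2$ and
  $P_3$ both strictly prefer complete pooling of their two servers.
\end{proposition}

\begin{proof}
  Let $y_i$ and $y'_i$ be the admission probabilities of $P_i$ at
  $X_i = 1$ and $X_i = 2$. By detailed balance, the stationary law is
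  $G^{-1} \prod_i f_i(X_i)$ on $\{\sum_i X_i \leq 3\}$, where
  \[
    (f_i(0),\dots,f_i(3)) =
    (1,\ a_i,\ y_i a_i^2/2,\ y_i y'_i a_i^3/6), \qquad
    G \leq \sum_{k=0}^3 \frac{2.01^k}{k!} < 6.4 .
  \]
  The states $(0,2,1)$ and $(0,1,2)$ give $B_1 \geq (y_2+y_3)/12.8$. So
  if $B_1 \leq E(1,0.01) < 0.01$, then $y_2,y_3 < 0.128$. Given the
  other two counts, $X_2$ has the law proportional to $f_2$, truncated
  from above. Hence
  \[
    1 - B_2 = \E[X_2] \leq \frac{\sum_k k f_2(k)}{\sum_k f_2(k)}
    \leq \frac{1 + 1.5\, y_2}{2} < 0.6 .
  \]
  Thus $B_2 > 0.4 = E(2,2)$, and likewise $B_3 > 0.4$.
\end{proof}

Our main result is that trunk reservation never fails in this way.

\begin{theorem}
  \label{thm:core}
  Let holding times be exponential with a common mean. For all $n$,
  $N_1,\dots,N_n$ and $a_1,\dots,a_n$, there are thresholds
  $\tau \in (0,N]^n$ with $\max_i \tau_i = N$ and the following
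  properties.
  \begin{enumerate}
  \item Trunk reservation with thresholds $\tau$ is strictly stable.
  \item Let $\phi \in [0,1]^n$ be nonzero, and let $m < N$ be an integer
    with $m \leq \sum_i \phi_i N_i$. Then no policy for the system with
    loads $\phi_i a_i$ and $m$ servers meets $B(\tau)$.
  \item If $a_i/N_i \leq a_j/N_j$, then $\tau_i \geq \tau_j$ and
    $B_i(\tau) \leq B_j(\tau)$.
  \end{enumerate}
  Any solution of the equations \eqref{eq:balance} below gives such
  thresholds.
\end{theorem}

Statement~2 extends stability to partial defections, the fuzzy
coalitions of Aubin \cite{Aubin81}. Statement~3 says that priority goes
to those who bring more servers per Erlang. The provider that brings the
most has access to the whole pool.

\subsection{Charging providers in servers}

The construction below applies to any positive load vector $a$ and any
pool size $N \geq 1$. The individual endowments enter only in
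\eqref{eq:balance}.

\begin{definition}
  A \emph{threshold pair} $(\tau,\sigma)$ consists of
  $\tau \in [0,N]^n$ and $\sigma \in \mathbb{R}^n$ such that
  $\ceil{\tau_i} \leq \sigma_i \leq \floor{\tau_i} + 1$ for all $i$, and
  $\sigma_i > N$ for at least one $i$.
\end{definition}

The pool is run with the thresholds $\tau$. The \emph{shadow thresholds}
$\sigma$ are used only for accounting. A fractional threshold is rounded
up, and an integer threshold may be raised by up to one. Note that
$\sigma_i > N$ forces $\tau_i = N$.

Fix a threshold pair. Let $b = B(\tau)$, and let $Q$ be the stationary
tail sequence under $\tau$. For $0 \leq k \leq N$, put
\[
  p_i(k) = \cl{\sigma_i - k}, \qquad A_k = \sum_i a_i p_i(k) > 0 .
\]
Let $h_0,\dots,h_N$ be the probability vector with
$A_k h_k = (k+1) h_{k+1}$ for $k < N$, and let
$H_k = \sum_{l \geq k} h_l$, with $H_{N+1} = 0$. Define positive weights
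by
\begin{equation}
  \label{eq:omega}
  \omega_0 = 1, \qquad
  A_k \omega_k = k\, \omega_{k-1} + \sum_{l=0}^{k-2} \omega_l
  \quad (1 \leq k \leq N),
\end{equation}
and put $U = A_N \omega_N h_N$. The \emph{charge per Erlang} of $P_i$ is
\begin{equation}
  \label{eq:gamma}
  \gamma_i = \frac{1}{U} \sum_{k=0}^{N} \omega_k\, p_i(k)\, (H_k - b_i).
\end{equation}
All the charges can be computed in $O(nN)$ arithmetic operations.

The weights are chosen so that, for all real $z_0,\dots,z_N$,
\begin{equation}
  \label{eq:telescope}
  \sum_{k=0}^{N-1} \omega_k \Bigl[ (k+1) h_{k+1} (z_{k+1} - z_k)
  + \sum_{l=k+2}^{N} h_l z_l \Bigr] = U z_N - h_1 z_0 .
\end{equation}
Indeed, by \eqref{eq:omega}, the coefficient of $z_l$ on the left is
$\omega_l (A_l h_l - (l+1)h_{l+1}) = 0$ for $0 < l < N$, and it is $U$
for $l = N$.

\begin{lemma}
  \label{lem:budget}
  For every threshold pair, $\sum_i a_i \gamma_i = N$. Moreover,
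  $\gamma_i \geq 0$, with equality exactly when $\tau_i = 0$, and
  $\tau_i < \tau_j$ implies $\gamma_i < \gamma_j$.
\end{lemma}

\begin{proof}
  We have $p_i(k) = 1$ for $k < \tau_i$ and $p_i(k) = 0$ for
  $k > \tau_i$. With \eqref{eq:sign}, this gives
  \begin{equation}
    \label{eq:slack}
    p_i(k) (Q_k - b_i) = (Q_k - b_i)^+ .
  \end{equation}
  Since $\sigma \geq \tau$, Lemma~\ref{lem:mono} gives $Q_k \leq H_k$.
  So every term of \eqref{eq:gamma} is nonnegative. If $\tau_i = 0$,
  then $b_i = 1$ and all terms vanish. Otherwise the term $k = 0$ is
  $1 - b_i > 0$. If $\tau_i < \tau_j$, then $\sigma_i \leq \sigma_j$ and
  $b_i > b_j$. Each term for $i$ is then at most the term for $j$,
  strictly so at $k = 0$.

  By \eqref{eq:slack} and the equality case of Lemma~\ref{lem:flow},
  \[
    U \sum_i a_i \gamma_i
    = \sum_{k=0}^N \omega_k \bigl[ T_k(Q) + A_k (H_k - Q_k) \bigr].
  \]
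  By \eqref{eq:omega}, every sequence $R_0,\dots,R_N$ satisfies
  $\sum_{k=0}^N \omega_k T_k(R) = \sum_{k=1}^N \omega_k A_k R_k$. Apply
  this to $Q$ and to $H$, and recall that $Q_0 = H_0$. The right side
  above becomes $\sum_k \omega_k T_k(H)$. This equals $NU$, by
  \eqref{eq:telescope} with $z_k = k$.
\end{proof}

Thus the charges account for the whole pool. The next theorem, on which
Theorem~\ref{thm:core} rests, says that no part of the traffic is
overcharged.

\begin{theorem}
  \label{thm:bound}
  Let $(\tau,\sigma)$ be a threshold pair for $(a,N)$ with all
  $\tau_i > 0$. Let $0 \leq a' \leq a$, $a' \neq 0$ and $m < N$. If some
  policy for $(a',m)$ meets $B(\tau)$, then
  \[
    m > \sum_i a'_i \gamma_i .
  \]
\end{theorem}

The proof is in Appendix~\ref{app:bound}. It compares the occupancies of
the two systems quantile by quantile. On that scale, the flow
inequalities of the smaller system can be replaced by linear ones, and
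\eqref{eq:telescope} sums them.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
  We look for a threshold pair with
  \begin{equation}
    \label{eq:balance}
    a_i \gamma_i = N_i, \qquad i = 1,\dots,n .
  \end{equation}
  For $s \in [0,2N+1]$, let
  \[
    \hat\sigma(s) = \sum_{k=0}^{N} \cl{s - 2k}, \qquad
    \hat\tau(s) = \sum_{k=0}^{N-1} \cl{s - 2k - 1}.
  \]
  As $s$ grows, these two functions take turns rising by one, so
  $\ceil{\hat\tau} \leq \hat\sigma \leq \floor{\hat\tau} + 1$. For $y$
  in the unit simplex of $\mathbb{R}^n$, put
  $s_i = (2N+1) y_i / \max_j y_j$, $\tau_i = \hat\tau(s_i)$ and
  $\sigma_i = \hat\sigma(s_i)$. This is a threshold pair with
  $\max_i \sigma_i = N+1$, and its charges are continuous in $y$.

  Let $C_i$ be the closed set of those $y$ for which
  $a_i \gamma_i \geq N_i$. If $y_i = 0$, then $\gamma_i = 0$. So by
  Lemma~\ref{lem:budget},
  \[
    \sum_{i:\, y_i > 0} a_i \gamma_i = N \geq \sum_{i:\, y_i > 0} N_i ,
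  \]
  and every $y$ lies in some $C_i$ with $y_i > 0$. The
  Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM29} states that
  closed sets with this covering property have a common point. At such a
  point, $a_i \gamma_i \geq N_i$ for all $i$. Both sides sum to $N$, so
  \eqref{eq:balance} holds.

  Now take any threshold pair that satisfies \eqref{eq:balance}. All
  $\tau_i$ are positive, by Lemma~\ref{lem:budget}. If a policy as in
  Statement~2 met $B(\tau)$, Theorem~\ref{thm:bound} would give
  $m > \sum_i \phi_i a_i \gamma_i = \sum_i \phi_i N_i$, a contradiction.
  Statement~1 follows by taking $\phi$ to be the indicator of $S$ and
  $m = N_S$, together with Theorem~\ref{thm:pareto}. Finally,
  $\tau_i < \tau_j$ implies $N_i/a_i = \gamma_i < \gamma_j = N_j/a_j$.
  With \eqref{eq:block}, this proves Statement~3.
\end{proof}

\subsection{Two consequences}

We first relax the exponential assumption, at the price of restricting
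the competing policies. A policy is \emph{occupancy-based} if the
admission probability depends only on the provider and the number of
busy servers. It is \emph{product-form} if a call of $P_i$ arriving in
state $X = (X_1,\dots,X_n)$ is admitted with probability
$\Phi(X + e_i)/\Phi(X)$. Here $e_i$ is the $i$th unit vector, and $\Phi$
is nonincreasing, equals $1$ at the origin, and vanishes on states with
more calls than servers. Own-count rules are product-form.

\begin{corollary}
  \label{cor:general}
  Suppose that all providers have the same holding time distribution,
  which has mean $1$ and is otherwise arbitrary. If only occupancy-based
  and product-form policies are allowed, Theorem~\ref{thm:core} holds
  with the same thresholds and the same blocking probabilities.
\end{corollary}

\begin{proof}
  We use the following insensitivity theorem \cite{Zachary07}. Suppose
  that calls of type $i$ enter at rate $\alpha_i(X)$ in state $X$, and
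  have independent holding times of mean $1$ with a law that depends
  only on the type. If a probability law $\pi$ satisfies
  $\pi(X) \alpha_i(X) = (X_i + 1) \pi(X + e_i)$ for all $X$ and $i$,
  then it is the stationary law of $X$, whatever the holding time laws.
  This applies directly to product-form policies. It applies to
  occupancy-based policies when all calls are regarded as a single type,
  which is legitimate because they share one holding time law. Poisson
  arrivals see time averages, so each allowed policy has the same
  blocking probabilities as in the exponential case.
\end{proof}

We return to exponential holding times and arbitrary policies. Suppose
now that the providers own no servers, but each has a prescribed target
$b_i \in (0,1)$ and they buy servers jointly. Let $\nu(S)$ be the least
$m$ for which some policy for $(a^S,m)$ meets $b$, and write $\nu$ for
its value on the grand coalition. However different the targets are, all
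but one of the servers can be billed without driving any group away.

\begin{corollary}
  \label{cor:dimension}
  There are $x_1,\dots,x_n \geq 0$ with $\sum_i x_i = \nu - 1$ and
  $\sum_{i \in S} x_i < \nu(S)$ for every non-empty $S$.
\end{corollary}

\begin{proof}
  If $\nu = 1$, take $x = 0$. Otherwise let $N = \nu - 1$, and put
  $b_i(t) = b_i + t(1 - b_i)$ for $0 \leq t < 1$. Complete pooling of
  $N$ servers meets $b(t)$ for $t$ near $1$. By
  Theorem~\ref{thm:pareto} and compactness, there is a least $t$ for
  which $b(t)$ can be met in $(a,N)$, and $t > 0$. Choose $\tau$ with
  $\max_i \tau_i = N$ and $B(\tau) \leq b(t)$. All $\tau_i$ are
  positive.

  Suppose that $B_i(\tau) < b_i(t)$ for some $i$. A slight decrease of
  $\tau_i$ preserves this, and by Lemma~\ref{lem:mono} it strictly
  lowers every other blocking probability. That contradicts the
  minimality of $t$. So $B(\tau) = b(t) \geq b$.

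  Take $\sigma_i = \floor{\tau_i} + 1$ and $x_i = a_i \gamma_i$. The
  $x_i$ are positive and sum to $N$, which settles the grand coalition
  and every proper $S$ with $\nu(S) \geq N$. If $\nu(S) < N$, apply
  Theorem~\ref{thm:bound}.
\end{proof}

The deficit of one server cannot be reduced in general. Take $n$
identical providers whose common target is met exactly by one server
carrying $n-1$ of them. Then $\nu \geq 2$, while charges acceptable to
all groups of size $n-1$ add up to at most $n/(n-1)$.

\subsection{Numerical example}

For the instance of Proposition~\ref{prop:fail}, take
$\sigma = (4,3,3)$. Then $A_0 = A_1 = A_2 = 2.01$ and $A_3 = 0.01$, so
that
\[
  (H_1,H_2,H_3) \approx (0.8433,\ 0.5285,\ 0.2120), \quad
  (\omega_1,\omega_2) \approx (0.4975,\ 0.9925), \quad
  U \approx 0.9488 .
\]
The equation $\gamma_2 = 1$ is linear in $b_2$ and gives
$b_2 \approx 0.3997$. This corresponds to
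$\tau \approx (3,\ 2.011,\ 2.011)$. Thus $P_2$ and $P_3$ use two servers
freely, and take the last free server with probability about $1.1\%$.
Table~\ref{tb:example} compares this with the alternatives.

\begin{table}[h]
  \centering
  \caption{Blocking probabilities for three single server providers with
    loads $(0.01,1,1)$.}
  \label{tb:example}
  \begin{tabular}{|l|c|c|c|}
    \hline
    Arrangement & $B_1$ & $B_2 = B_3$ & Rejected by \\
    \hline
    No pooling & 0.99\% & 50\% & $\{P_2,P_3\}$ \\
    $P_2$ and $P_3$ pool & 0.99\% & 40\% & all three together \\
    Complete pooling & 21.2\% & 21.2\% & $\{P_1\}$ \\
    Solution of \eqref{eq:balance} & 0.43\% & 39.97\% & nobody \\
    \hline
  \end{tabular}
\end{table}

\section{Discussion}
\label{sec:discuss}

\subsubsection*{What the Charges Measure}

Suppose that all thresholds are integers and that $\sigma_i = \tau_i$
whenever $\tau_i < N$. Then $H = Q$. Let $K$ be the stationary
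occupancy, and put $z_k = \E[X_i \mid K = k]$. The stationary balance
equation for $X_i \ind_{\{K > k\}}$ reads
\[
  a_i (Q_k - b_i)^+ = (k+1) h_{k+1} (z_{k+1} - z_k)
  + \sum_{l \geq k+2} h_l z_l, \qquad k < N .
\]
Summing with \eqref{eq:telescope} gives
$a_i \gamma_i = \E[X_i \mid K = N]$. In this case, \eqref{eq:balance}
says that \emph{when the pool is full, each provider holds on average as
many servers as it contributed}.

At fractional thresholds this conditional mean can overcharge, which is
why shadow thresholds are needed. Take $N = 2$, $a = (\epsilon,1)$ and
$\tau = (2, 1+\sqrt{\epsilon})$. As $\epsilon \to 0$, we have
$B_2 \to 1/2$ and $\E[X_2 \mid K = 2] \to 2$. Three quarters of the
traffic of $P_2$ would be charged nearly $3/2$ servers, although one
server carries it with blocking probability $3/7$.

The weights $\omega_k$ act as dual variables for \eqref{eq:flow}, and
their partial sums play the part of the opportunity costs in Miller's
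control problem \cite{Miller69}. Building a core allocation from dual
prices goes back to Owen \cite{Owen75}. Here the prices are used to set
the thresholds, and nothing is paid.

\subsubsection*{Future Work}

The results of \cite{NJMNP18} allow the two providers to have different
holding time distributions. Ours do not, because the proof needs the
occupancy alone to determine the departure rate. Whether the core is
non-empty for provider-dependent holding times is open, both over all
policies and within the product-form class. For a common
non-exponential distribution, we have not excluded deviations that use
the ages of calls. We have also not shown that \eqref{eq:balance} has a
unique solution, or that one can be found in polynomial time. Finally,
the same question can be asked for systems with waiting.

\appendix

\section{Proof of Theorem~\ref{thm:pareto}}
\label{app:pareto}

\subsection{Proof of Statement~1}

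Let $W$ and $Q$ be as in Lemma~\ref{lem:flow}. For $k = m, m-1,\dots,0$,
define
\[
  R_k = \max\{ v \in [0,1] :\ W(v) \leq T_k(R) \}.
\]
This is a valid recursion, since $T_k(R)$ involves only
$R_{k+1},\dots,R_m$. As $T_k$ is nondecreasing in its arguments,
\eqref{eq:flow} and downward induction give $R_k \geq Q_k$. In
particular, $R_0 = 1$. The identity
\begin{equation}
  \label{eq:Tdiff}
  T_k(R) - T_{k+1}(R) = (k+1)(R_{k+1} - R_{k+2})
\end{equation}
shows, again by downward induction, that $R_k \geq R_{k+1}$. So
$r_k = R_k - R_{k+1}$ is a probability vector on $\{0,\dots,m\}$. Also,
$r_m = R_m = \min\{b_i : a'_i > 0\}$.

The function $\theta \mapsto 1 - \sum_k r_k \cl{\theta - k}$ is
continuous, and it goes from $1$ at $\theta = 0$ to $r_m$ at
$\theta = m$. For each $i$ with $a'_i > 0$, choose $\tau_i \in [0,m]$ at
which it equals $b_i$, taking $\tau_i = m$ if $b_i = r_m$. Set the other
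thresholds to zero. Let $\lambda_k$ be the resulting birth rates.

By \eqref{eq:admitted}, applied to $r$, we have
$\sum_{l \geq k} r_l \lambda_l = W(R_k)$. Fix $k < m$. If $R_{k+1} < 1$,
then $W(R_{k+1}) = T_{k+1}(R)$, and \eqref{eq:Tdiff} gives
\[
  \lambda_k r_k = W(R_k) - W(R_{k+1})
  \leq T_k(R) - T_{k+1}(R) = (k+1) r_{k+1}.
\]
If $R_{k+1} = 1$, then $r_k = 0$ and the same inequality is trivial. By
Lemma~\ref{lem:mono}, the stationary law under $\tau$ is stochastically
no larger than $r$. Hence $B_i(\tau) \leq b_i$ whenever $a'_i > 0$.
\qed

\subsection{Proof of Statement~2}

Let $b = B(\tau)$, let $W(v) = \sum_i a_i (v - b_i)^+$, and let $Q$ be
the stationary tail sequence. Then $W(Q_k) = T_k(Q)$ for all $k$. Since
some threshold equals $N$, we have $Q_k \geq Q_N = \min_i b_i$. The
function $W$ is nondecreasing, and strictly increasing on $[Q_N,1]$.

Suppose that some policy has blocking vector $b' \leq b$ with
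$b' \neq b$. Let $W'$ and $Q'$ be given by Lemma~\ref{lem:flow} for
$b'$. Then $W' \geq W$ and $W'(1) > W(1)$. If $Q'_l \leq Q_l$ for all
$l > k$, then
\[
  W(Q'_k) \leq W'(Q'_k) \leq T_k(Q') \leq T_k(Q) = W(Q_k),
\]
and so $Q'_k \leq Q_k$. By downward induction, this chain of
inequalities holds at $k = 0$. There it gives $W'(1) \leq W(1)$, a
contradiction. \qed

\section{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

Write $b = B(\tau)$. Since all $\tau_i$ are positive, $b \in [0,1)^n$.
Put $W'(v) = \sum_i a'_i (v - b_i)^+$, and for $0 \leq k \leq N$ let
\[
  c_k = \sum_i a'_i p_i(k) (H_k - b_i), \qquad
  A'_k = \sum_i a'_i p_i(k) \leq A_k .
\]
By \eqref{eq:gamma}, we must show that $\sum_k \omega_k c_k < Um$.

\subsection{Reduction to a stochastically smaller occupancy}

By Theorem~\ref{thm:pareto}, some thresholds $\theta \in [0,m]^n$ meet
$b$ under the loads $a'$. We claim that the thresholds
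$\theta'_i = \min(\theta_i,\tau_i)$ do so as well. (A similar
monotonicity argument is familiar from power control \cite{Yates95}.)
Their birth rates under $a'$ are at most those of $\theta$ under $a'$,
and at most those of $\tau$ under $a$. Their stationary occupancy $K'$
is therefore stochastically no larger than in either of these systems.
Each $\theta'_i$ equals $\theta_i$ or $\tau_i$, so \eqref{eq:block}
proves the claim.

Let $Q'$ be the tail sequence of $K'$. The birth rates of $K'$ are at
most $A_k$, and the rate at level $N-1$ is zero because $m < N$.
Lemma~\ref{lem:mono}, with $r = h$, gives
\begin{equation}
  \label{eq:dom}
  Q'_k < H_k, \qquad 1 \leq k \leq N .
\end{equation}
Some calls are admitted, so $K'$ is not identically zero. Replacing $m$
by the largest value of $K'$ only strengthens the conclusion. We may
thus assume that $1 \leq m < N$ and $Q'_m > 0$. By Lemma~\ref{lem:flow},
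\begin{equation}
  \label{eq:flowS}
  W'(Q'_\xi) \leq \E[K' \ind_{\{K' > \xi\}}], \qquad \xi = 0,\dots,m .
\end{equation}

\subsection{Linear inequalities for the quantile function}

For $v \in [0,1)$, let $\kappa(v)$ be the number of $l \geq 1$ with
$Q'_l > v$. The function $\kappa$ is nonincreasing and integer-valued,
and $\{\kappa \geq l\} = [0,Q'_l)$. Under Lebesgue measure it has the
law of $K'$. Partition $[0,1)$ into the intervals
\[
  J_k = [H_{k+1},H_k), \qquad 0 \leq k \leq N,
\]
of lengths $h_k$. By \eqref{eq:dom}, $\kappa \leq k$ on $J_k$. Let $z_k$
be the average of $\kappa$ over $J_k$, and let
$\xi_k = \kappa(H_{k+1})$ be its largest value there. Then $z_0 = 0$ and
$\xi_N = m$. Moreover, $\kappa \geq \xi_k$ on $[0,H_{k+1}]$ and
$\kappa \leq \xi_k$ on $[H_{k+1},1)$. We estimate both sides of
\eqref{eq:flowS} at $\xi = \xi_k$.

\medskip
\noindent{\bf Admissions:} The set $\{\kappa \geq \xi_k\}$ contains all
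of $[0,H_k)$ except the part of $J_k$ on which $\xi_k - \kappa \geq 1$.
Hence
\begin{equation}
  \label{eq:gap}
  H_k - Q'_{\xi_k} \leq \int_{J_k} (\xi_k - \kappa)\, dv
  = h_k (\xi_k - z_k).
\end{equation}
Now use $(v - b_i)^+ \geq p_i(k)(v - b_i)$, followed by \eqref{eq:gap},
$0 \leq A'_k \leq A_k$ and $\xi_k \geq z_k$. For $0 \leq k \leq N$, we
get
\begin{equation}
  \label{eq:adm}
  W'(Q'_{\xi_k}) \geq c_k - A'_k (H_k - Q'_{\xi_k})
  \geq c_k - A_k h_k (\xi_k - z_k).
\end{equation}

\medskip
\noindent{\bf Departures:} Let $k < N$. The function
$\kappa \ind_{\{\kappa > \xi_k\}}$ vanishes on $[H_{k+1},1)$. On $J_l$
with $l \geq k+2$, it is at most $\kappa$. On $J_{k+1}$, we have
$\xi_k \leq \kappa \leq k+1$, and so by integrality
\begin{equation}
  \label{eq:point}
  \kappa \ind_{\{\kappa > \xi_k\}} \leq (k+1)(\kappa - \xi_k).
\end{equation}
Integrating,
\begin{equation}
  \label{eq:dep}
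  \E[K' \ind_{\{K' > \xi_k\}}]
  \leq (k+1) h_{k+1} (z_{k+1} - \xi_k) + \sum_{l=k+2}^{N} h_l z_l .
\end{equation}

\medskip
Combine \eqref{eq:flowS}, \eqref{eq:adm} and \eqref{eq:dep}. Because
$A_k h_k = (k+1) h_{k+1}$, the terms in $\xi_k$ cancel, leaving
\[
  c_k \leq (k+1) h_{k+1} (z_{k+1} - z_k) + \sum_{l=k+2}^{N} h_l z_l,
  \qquad 0 \leq k < N .
\]
For $k = N$, the right side of \eqref{eq:flowS} is zero, so
\eqref{eq:adm} gives $c_N \leq A_N h_N (m - z_N)$. Multiply by
$\omega_k$ and add. By \eqref{eq:telescope} and $z_0 = 0$,
\begin{equation}
  \label{eq:final}
  \sum_{k=0}^N \omega_k c_k \leq U z_N + U (m - z_N) = Um .
\end{equation}

\subsection{Strictness}

Suppose that equality holds in \eqref{eq:final}. All the weights are
positive, so equality holds throughout \eqref{eq:adm} and \eqref{eq:dep}
for every $k$. Let $\rho = Q'_m$, so that $\kappa = m$ exactly on
$[0,\rho)$. Choose $j$ with $H_{j+1} < \rho \leq H_j$. By
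\eqref{eq:dom}, $\rho < H_m$, and hence $j \geq m \geq 1$.

First take $k = j-1$. Then $\xi_k = \kappa(H_j) < m$. Equality in
\eqref{eq:point} on the interval $[H_{j+1},\rho) \subseteq J_j$ gives
$m = j(m - \xi_k) \geq j$. So $j = m$.

Next take $k = m$. Now $\kappa = m$ on $[0,H_{m+1}]$, so $\xi_m = m$.
The left side of \eqref{eq:dep} is zero and the right side is
$m H_{m+2}$. This forces $m = N-1$.

We therefore have $H_N < \rho < H_{N-1}$ and
$\xi_{N-1} = \xi_N = z_N = m$. Equality in the second step of
\eqref{eq:adm} at $k = N$ gives $A'_N (\rho - H_N) = 0$, so $A'_N = 0$.
At $k = N-1$, the same equality and \eqref{eq:gap} give
\[
  A'_{N-1} (H_{N-1} - \rho) \geq A_{N-1} (H_{N-1} - \rho),
\]
so $A'_{N-1} = A_{N-1}$. Pick $i$ with $\sigma_i > N$. Since
$p_i(N) > 0$, the equation $A'_N = 0$ gives $a'_i = 0$. Since
$p_i(N-1) = 1$ and $a' \leq a$, the equation $A'_{N-1} = A_{N-1}$ gives
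$a'_i = a_i > 0$. This contradiction shows that \eqref{eq:final} is
strict. \qed

\end{document}
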